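\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\sub}{\subseteq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\go}{\omega}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\bn}{\bigskip\noindent}
\newcommand{\mn}{\medskip\noindent}

\title{A Converse to the BK Inequality, and the Failure of Concentration for Disjoint Occurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given increasing events in the uniform cube $\{0,1\}^n$, let $X$ be the largest number of them that occur disjointly. We show that $X$ need not be concentrated: its law can approximate any prescribed law on $\{m,\ldots,2m+1\}$, and $\Var X/\E X$ can exceed every fixed power of $\log n$. The construction also gives a converse to the van den Berg--Kesten Inequality. In particular, a random simplicial complex with just two possible values, one containing the other, is a limit in law of complexes of disjointly occurring increasing events exactly when that inequality permits it. On the positive side, if $X$ counts edge-disjoint open paths between two vertex sets in independent bond percolation on a finite graph, then $\Pr(X=0)\le\exp[-\E X/2]$.
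\end{abstract}

\section{Introduction}

The number of disjointly occurring events is often treated as if it were a sum of independent indicators. This note shows that, as far as its fluctuations are concerned, it can be nothing of the kind.

We need a little notation. We write $[n]=\{1,\ldots,n\}$ and identify points of $\{0,1\}^n$ with subsets of $[n]$. A \emph{product cube} is $\{0,1\}^n$ with a product measure, and the \emph{uniform cube} is the one with fair coordinates. An event is \emph{increasing} if it is closed under taking supersets. Two laws are \emph{$\eps$-close} if their total variation distance is at most $\eps$. Throughout, $C$ and $c$ are positive absolute constants, not always the same ones.

Increasing events $A_i$ ($i\in I$) \emph{occur disjointly at} $\go$ if $\go$ contains pairwise disjoint sets $T_i\in A_i$ ($i\in I$). The set of such $\go$ is $\square_{i\in I}A_i$. The BK Inequality of van den Berg and Kesten \cite{BK} says that for increasing $A,B$ in a product cube,
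\begin{equation}\label{eq:BK}
\Pr(A\square B)\le\Pr(A)\Pr(B).
\end{equation}
(Reimer \cite{Reimer} extended this to arbitrary events.) For increasing $A_1,\ldots,A_k$, set
\[
\D=\{I\sub[k]:\square_{i\in I}A_i\text{ occurs}\}
\qquad\text{and}\qquad
X=\max\{|I|:I\in\D\}.
\]
Thus $\D$ is a random \emph{complex}, that is, a nonempty family of sets closed under taking subsets.

Baron and Kahn \cite{BaK} proved that $X$ is stochastically dominated by a sum of independent Bernoullis with means $\Pr(A_i)$. This gives $X$ a Chernoff upper tail beyond $\sum\Pr(A_i)$. That sum can be far larger than $\E X$, however, and one would like to know that $X$ is concentrated about its own mean. If the minimal members of the $A_i$'s have size at most $s$, the Efron--Stein Inequality gives
\begin{equation}\label{eq:s}
\Var X\le s\,\E X,
\end{equation}
and Talagrand's Inequality (\cite{Tal95}, or \cite[Theorem 2.29]{JLR}) gives tail bounds on the same scale. Neither \eqref{eq:BK} nor the theorem of \cite{BaK} involves $s$, so it is natural to hope that the factor $s$ in \eqref{eq:s} can be replaced by a constant, or at worst by a power of $\log s$. Both hopes are false.

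\begin{thm}\label{TLaw}
Let $m\ge1$, $k=2m+1$ and $0<\eps\le1/2$, and let $Y$ be any random variable with values in $\{m,m+1,\ldots,2m+1\}$. There are increasing events $A_1,\ldots,A_k$ in a uniform cube $\{0,1\}^n$, with
\begin{equation}\label{eq:size}
\log n\le e^{C\sqrt{\log k}}\log(1/\eps),
\end{equation}
for which the law of $X$ is $\eps$-close to that of $Y$.
\end{thm}

\bn\textbf{\emph{Remarks.}}
\begin{itemize}
\item[(i)] Taking $Y$ uniform on $\{m,2m+1\}$ and $\eps=1/4$ gives $k/4\le\E X\le k$ and $\Var X\ge k^2/32$. So $X$ does not even obey a weak law of large numbers. By \eqref{eq:size} (and adding dummy coordinates), for every large $n$ there are increasing events in the uniform cube $\{0,1\}^n$ with
\begin{equation}\label{eq:var}
\Var X/\E X\ \ge\ \exp\left[c(\log\log n)^2\right].
\end{equation}

\item[(ii)] Up to the constant, a variance of $(\E X)^2/32$ is as large as possible. Indeed \eqref{eq:BK} gives
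\begin{equation}\label{eq:NBU}
\Pr(X\ge i+j)\le\Pr(X\ge i)\Pr(X\ge j),
\end{equation}
and summing over $i,j\ge1$ yields $\E\binom X2\le(\E X)^2$, so $\Var X\le(\E X)^2+\E X$.

\item[(iii)] The range in Theorem \ref{TLaw} cannot be extended by even one point: a nondegenerate law on $\{m,2m+2\}$ violates \eqref{eq:NBU} with $i=j=m+1$. Nor can we take $\eps=0$, since changing one coordinate changes $X$ by at most 1.

\item[(iv)] The proof gives the same conclusion for the number of disjoint occurrences of the single event $\cup A_i$. Equivalently, it holds for the matching number of a random induced subhypergraph of a suitable hypergraph.
\end{itemize}

\medskip
Theorem \ref{TLaw} reflects a general fact. Call a system $(B_I:I\sub[k])$ of increasing events in a product cube a \emph{Kneser system} if $B_\emptyset$ is the whole cube and, whenever $z\in B_J$, there are sets $W_I\sub z$ ($I\sub J$) with
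\begin{equation}\label{eq:Kneser}
W_I\in B_I,\qquad\text{and}\qquad W_I\cap W_{I'}=\emptyset\ \text{ whenever }\ I\cap I'=\emptyset.
\end{equation}
The events $\square_{i\in I}A_i$ form a Kneser system, with $W_I=\cup_{i\in I}T_i$. They seem to form a very special one, since the $I$'s that use a given coordinate have a common element, whereas \eqref{eq:Kneser} asks only that they meet in pairs. It turns out that the difference cannot be seen in distribution. Say a law on complexes on $[k]$ is \emph{attainable} if, for every $\eps>0$, it is $\eps$-close to the law of $\D$ for some increasing $A_1,\ldots,A_k$ in a uniform cube.

\begin{thm}\label{TConv}
For every Kneser system, the law of $\{I\sub[k]:B_I\text{ occurs}\}$ is attainable.
\end{thm}

For laws with two nested values this gives a complete answer, in which \eqref{eq:BK} is the only obstruction.

\begin{cor}\label{CTwo}
Let $\Delta_0\subsetneq\Delta_1$ be complexes on $[k]$ and $0<q<1$. The law giving mass $1-q$ to $\Delta_0$ and $q$ to $\Delta_1$ is attainable iff no member of $\Delta_1$ contains two disjoint nonmembers of $\Delta_0$.
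\end{cor}

For example, the events $A_1\square A_2$, $A_1\square A_3$, $A_2\square A_3$ and $A_1\square A_2\square A_3$ can all have probability close to $1/2$. When the last occurs, the first three have witnesses that use each coordinate at most twice. A BK analogue of Finner's Inequality \cite{Finner} would bound the probability of this by about $2^{-3/2}$, so there is no such analogue.

We do not know whether $X$ is concentrated up to a constant factor, say in the sense that $\Pr(X\le m)\Pr(X\ge3m)\le e^{-cm}$. By Theorem \ref{TConv}, such a bound would have topological content. Given a proper $r$-coloring of the Kneser graph on the $(m+1)$-subsets of $[3m]$, let $B_I$ be the event that a uniform $z\sub[r]$ contains the colors of all $(m+1)$-subsets of $I$. This is a Kneser system, and the bound would force $4^{-r}\le e^{-cm}$. Up to a constant factor, that is Lov\'asz's theorem \cite{Lovasz} on the chromatic number of this graph.

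\bigskip
We also do not know whether $\Pr(X=0)\le\exp[-c\,\E X]$ always holds; \eqref{eq:NBU} gives only $\Pr(X=0)\le1/(1+\E X)$. We can prove it for the events to which \eqref{eq:BK} is most often applied.

\begin{thm}\label{TFlow}
Let $S,T$ be disjoint sets of vertices in a finite graph, whose edges may be directed or undirected and are open independently with arbitrary probabilities. Let $X$ be the largest number of edge-disjoint open paths from $S$ to $T$. If $\Pr(X=0)>0$, then for $0<\gamma<1$,
\begin{equation}\label{eq:flow}
\E(1+\gamma)^X\le\Pr(X=0)^{-2\gamma/(1-\gamma)}.
\end{equation}
Consequently $\Pr(X=0)\le\exp[-\E X/2]$.
\end{thm}

Many parallel edges, each rarely open, show that the constant $1/2$ cannot be raised above 1.

\bn\emph{\textbf{Historical Note.}}
Upper tail bounds for disjoint families in terms of $\sum\Pr(A_i)$ go back to Erd\H{o}s and Tetali \cite{ET} and Janson \cite{Janson}. Concentration of a disjoint count about its mean was the key to Bollob\'as's work on the chromatic number \cite{Bollobas}. Equality in \eqref{eq:BK} and the size of the gap there have recently been studied in \cite{CT,Tesio}.

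Several of our tools are borrowed. The random event in Lemma \ref{LToken} is a variant, with longer terms, of one due to Talagrand \cite{Tal96}. Lemma \ref{LMaj} combines sharing along a formula, as in the secret sharing scheme of Benaloh and Leichter \cite{BL}, with Valiant's random formula for majority \cite{Valiant}. The induction for Theorem \ref{TFlow} is in the manner of \cite{Tal95}.

\section{Proofs}

By \eqref{eq:BK}, an increasing event of probability $1/2$ must often occur without occurring twice disjointly. The point of the construction is that nothing similar is true once each coordinate may be used twice, and that this lets an intersecting family of coalitions share a single occurrence.

For sets $e_i$ we write $e_I=\cup_{i\in I}e_i$. A family of sets is \emph{intersecting} if any two of its members, not necessarily distinct, meet. We write $\M_k$ for the family of subsets of $[k]$ of size greater than $k/2$.

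Let $F\sub\{0,1\}^N$ be increasing and let $\I$ be a family of subsets of a finite set $P$. An \emph{$\I$-sharing} of $\go$ is a list of disjoint sets $e_i\sub\go$ ($i\in P$) with $e_I\in F$ for all $I\in\I$. For a collection $\fF$ of such families, call $F$ an \emph{$(\fF,q,\eta)$-token} if, under uniform measure,
\begin{itemize}
\item[$\circ$] $|\Pr(F)-q|\le\eta$, and
\item[$\circ$] with probability at least $1-\eta$, either $\go\notin F$ or $\go$ has an $\I$-sharing for every $\I\in\fF$.
\end{itemize}
When $\fF=\{\I\}$ we speak of an $(\I,q,\eta)$-token.

\begin{lemma}\label{LToken}
Let $\fF_k$ consist of all intersecting families of subsets of $[k]$. There is an absolute $C_0\ge1$ such that for all $k,N\ge1$ and $q\in[0,1]$ there is an $(\fF_k,q,C_08^kN^{-1/20})$-token on $N$ coordinates.
\end{lemma}

\begin{proof}
Let $K=2^k$. We may assume that $N$ exceeds a large absolute constant and $K^3\le N^{1/20}$, since otherwise (for large $C_0$) the allowed error is at least 1. Set
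\[
s=\lceil N^{3/5}\rceil,\qquad g=N^{9/20}.
\]
The law of $|\go|$ has atoms of size $O(N^{-1/2})$ and puts mass $1-O(1/N)$ on $[N/3,2N/3]$. So there is an integer $h$ in this interval with $\Pr(|\go|\ge h)=q+O(N^{-1/2})$. Form $\cS$ by including each $s$-subset of $[N]$ independently with probability $\binom hs^{-1}$, and let $F$ consist of the sets that contain a member of $\cS$.

Call $\go$ \emph{bad} if one of the following holds:
\begin{itemize}
\item[(a)] $h-g<|\go|<h+g$;
\item[(b)] $|\go|\le h-g$ and $\go\in F$;
\item[(c)] $|\go|\ge h+g$ and $\go$ does not contain $K$ members of $\cS$ with no point in three of them.
\end{itemize}
The probability of (a) is $O(gN^{-1/2})=O(N^{-1/20})$. For the others, fix $\go$, of size $w$. The number $Z$ of members of $\cS$ inside $\go$ is binomial with mean $\mu=\binom ws/\binom hs$. If $w\le h-g$, then
\[
\Pr(Z\ge1)\le\mu\le(1-g/N)^s\le\exp[-N^{1/20}].
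\]
If $w\ge h+g$, then
\[
\mu\ge(1+g/N)^s\ge\exp[N^{1/20}/2]\ge2K,
\]
so $\Pr(Z<K)\le4/\mu$ by Chebyshev. Given $Z\ge K$, choose $K$ of the $Z$ sets at random. By symmetry they form a uniform $K$-tuple of distinct $s$-subsets of $\go$. Three independent uniform $s$-subsets of $\go$ have a common point with probability at most $s^3/w^2$, and are distinct with probability at least $1/2$. So the probability that three of our $K$ sets have a common point is at most
\[
2\binom K3\frac{s^3}{w^2}=O(K^3N^{-1/5}).
\]

Averaging over $\go$, we may fix $\cS$ so that $\go$ is bad with probability $O(K^3N^{-1/20})$. If $\go$ is not bad, then $\go\in F$ iff $|\go|\ge h$, which gives the first requirement for a token.

For the second, suppose $\go\in F$ is not bad and $\I\in\fF_k$. Since $|\I|\le K$, there are sets $S_I\in\cS$ ($I\in\I$) inside $\go$ with no point in three of them. Each point of $\cup S_I$ lies in $S_I$ for one or two $I$'s. Since $\I$ is intersecting, these $I$'s have a common element; choose one, say $i$, and put the point in $e_i$. The $e_i$'s are disjoint, and $e_I\supseteq S_I\in F$ for every $I\in\I$.
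\end{proof}

Lemma \ref{LToken} uses exponentially many coordinates. For the family $\M_k$ we can do much better by iterating it.

\begin{lemma}\label{LMaj}
For odd $k\ge3$, $q\in[0,1]$ and $0<\eta\le1/2$, there is an $(\M_k,q,\eta)$-token on $N$ coordinates with $\log N\le e^{C\sqrt{\log k}}\log(1/\eta)$.
\end{lemma}

\begin{proof}
Let $t$ be the least odd integer with $t\ge\max\{81,e^{\sqrt{\log k}}\}$. For a family $\I$ on $P$, define a family on $P\times[t]$ by
\[
\I^+=\{I\sub P\times[t]:\hat I\in\I\},\quad\text{where}\quad
\hat I=\{i\in P:|I\cap(\{i\}\times[t])|>t/2\}.
\]
Set $\I_1=\M_t$ and $\I_{j+1}=\I_j^+$. Thus $\I_j$ is the family of subsets of $[t]^j$ accepted by the complete tree of $t$-ary majority gates of depth $j$.

\mn\emph{Claim.} \emph{For some $d=O(\sqrt{\log k})$ there is an $f:[t]^d\to[k]$ with $f^{-1}(I)\in\I_d$ for all $I\in\M_k$.}

\mn\emph{Proof of Claim.}
Choose $f$ uniformly. By monotonicity we need only consider $I$'s of size $(k+1)/2$. For each of these, $\Pr(f^{-1}(I)\in\I_d)$ is the $d$th iterate, at $1/2+1/(2k)$, of the increasing function
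\[
\varphi(x)=\Pr(\mathrm{Bin}(t,x)>t/2).
\]
For $0\le\delta\le1/(2\sqrt t)$ and $a=(t-1)/2$,
\[
\varphi'(1/2+\delta)=t\binom{2a}{a}4^{-a}(1-4\delta^2)^a\ge\frac{t}{2\sqrt a}\cdot\frac12\ge\frac{\sqrt t}3\ge t^{1/4}.
\]
So after $O(1+\log k/\log t)$ iterations the value is at least $1/2+1/(2\sqrt t)$, and after one more it is at least $2/3$. For $\delta\le1/2$ we have
\[
1-\varphi(1-\delta)\le(4\delta(1-\delta))^{t/2}.
\]
This is at most $1/16$ if $\delta\le1/3$, and at most $\delta^{t/4}$ if $\delta\le1/16$. So after $O(1+\log k/\log t)$ further iterations the value exceeds $1-2^{-k}$, and a union bound over $I$ proves the Claim.

\medskip
We next compose tokens. Let $F$ be an $(\I,q,\alpha)$-token on $\ell$ coordinates and $G$ an $(\M_t,1/2,\alpha')$-token on $\ell'$ coordinates. For $\go=(\go^1,\ldots,\go^\ell)\in(\{0,1\}^{\ell'})^\ell$, let
\[
z(\go)=\{v\in[\ell]:\go^v\in G\},\qquad F^+=\{\go:z(\go)\in F\}.
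\]
Then
\begin{equation}\label{eq:compose}
F^+\text{ is an }(\I^+,q,\alpha+2\ell\alpha')\text{-token}.
\end{equation}
Indeed, $F^+$ is increasing and the law of $z(\go)$ is $\ell\alpha'$-close to uniform, so $|\Pr(F^+)-q|\le\alpha+\ell\alpha'$. Outside an event of probability at most $\alpha+2\ell\alpha'$, if $\go\in F^+$ then $z(\go)$ has an $\I$-sharing $(e_i)_{i\in P}$, and each $\go^v$ with $v\in z(\go)$ has an $\M_t$-sharing $(e^v_j)_{j\in[t]}$. The sets $e'_{(i,j)}=\cup_{v\in e_i}e^v_j$ are disjoint. For $I\in\I^+$ we have $z(e'_I)\supseteq e_{\hat I}\in F$, so $e'_I\in F^+$. This proves \eqref{eq:compose}.

Now set $L=2C_08^td/\eta$. Lemma \ref{LToken} gives an $(\I_1,q,\eta/d)$-token on $\ell_1=\lceil L^{20}\rceil\le L^{21}$ coordinates. Suppose we have an $(\I_j,q,j\eta/d)$-token on $\ell_j$ coordinates. Lemma \ref{LToken} gives an $(\M_t,1/2,\eta/(2d\ell_j))$-token on $\lceil(L\ell_j)^{20}\rceil$ coordinates. Then \eqref{eq:compose} gives an $(\I_{j+1},q,(j+1)\eta/d)$-token on $\ell_{j+1}\le(L\ell_j)^{21}$ coordinates.

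We end with an $(\I_d,q,\eta)$-token for which
\[
\log\ell_d\le22^d\log L\le e^{C\sqrt{\log k}}\log(1/\eta).
\]
By the Claim, merging the parts of an $\I_d$-sharing along the fibers of $f$ produces an $\M_k$-sharing. So this is the desired token.
\end{proof}

It remains to turn sharings into disjoint occurrences.

\begin{lemma}\label{LAssemble}
Let $(B_I:I\sub[k])$ be a Kneser system on $\{0,1\}^r$, where coordinate $v$ equals 1 with probability $q_v$. Let $\fF$ be a collection of families on $[k]$. Suppose the $W_I$'s in \eqref{eq:Kneser} can always be chosen so that, for each $v$, the family $\{I\sub J:v\in W_I\}$ is contained in a member of $\fF$. Suppose also that $0<\eta\le1/2$ and that for each $v$ there is an $(\fF,q_v,\eta)$-token on at most $N$ coordinates.

Then there are increasing $A_1,\ldots,A_k$ in a uniform cube of dimension at most $(krN/\eta)^C$ for which the law of $\D$ is $(2r+1)\eta$-close to that of $\{I:B_I\text{ occurs}\}$.
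\end{lemma}

\begin{proof}
Place the tokens $F_1,\ldots,F_r$ on disjoint sets of coordinates $V_1,\ldots,V_r$. For any set $e$ of coordinates, let
\[
\Phi(e)=\{v\in[r]:e\cap V_v\in F_v\}.
\]
A \emph{plan} consists of a set $J\sub[k]$ and disjoint sets $e_i\sub\cup V_v$ ($i\in J$) satisfying
\begin{equation}\label{eq:plan}
\Phi(e_I)\in B_I\quad\text{for all }I\sub J.
\end{equation}
There are at most $2^k(k+1)^{rN}$ plans, so we may name them by distinct strings $\pi\in\{0,1\}^b$, where $b=k(rN+1)$.

We will force disjointly occurring events to follow a common plan. Introduce a \emph{key} $i$ for each $i\in[k]$, and a key $(i,j,a)$ for all distinct $i,j\in[k]$ and $a\in[b]$. For a plan $\pi$ and $i\in[k]$, let
\[
K(\pi,i)=\{i\}\cup\{(i,j,a):j\ne i,\ \pi_a=1\}\cup\{(j,i,a):j\ne i,\ \pi_a=0\}.
\]
For $i\ne j$, the sets $K(\pi,i)$ and $K(\pi',j)$ can share only keys $(i,j,a)$ and $(j,i,a)$. They share the first iff $(\pi_a,\pi'_a)=(1,0)$, and the second iff $(\pi_a,\pi'_a)=(0,1)$. Hence
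\begin{equation}\label{eq:keys}
K(\pi,i)\cap K(\pi',j)=\emptyset\quad\text{iff}\quad i\ne j\text{ and }\pi=\pi'.
\end{equation}

Let $L$ be the number of keys and $M=\lceil5L/\eta\rceil$. Give each key its own block of $5M$ new coordinates, and say a set \emph{holds} the key if it has at least $2M$ points in that block. Our cube now has dimension at most $rN+5LM\le(krN/\eta)^C$. Let $A_i$ consist of those $\go$ for which there is a plan $\pi=(J,(e_j)_{j\in J})$ such that
\[
i\in J,\qquad e_i\sub\go,\qquad\text{and}\qquad\go\text{ holds every key in }K(\pi,i).
\]
These events are increasing.

Call $\go$ \emph{good} if
\begin{itemize}
\item[$\circ$] it has at least $2M$ and fewer than $4M$ points in the block of each key, and
\item[$\circ$] for each $v\in\Phi(\go)$, the set $\go\cap V_v$ has an $\I$-sharing for every $\I\in\fF$.
\end{itemize}
By Chebyshev, a given block violates the first condition with probability at most $5/M$. So $\go$ is good with probability at least $1-(r+1)\eta$. Also, the law of $\Phi(\go)$ is $r\eta$-close to the given measure on $\{0,1\}^r$. The lemma therefore follows from the next statement.

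\mn\emph{Claim.} \emph{For good $\go$ and nonempty $J\sub[k]$, we have $\go\in\square_{i\in J}A_i$ iff $\Phi(\go)\in B_J$.}

\mn\emph{Proof of Claim.}
Suppose $\go$ contains disjoint $T_i\in A_i$ ($i\in J$). Two disjoint subsets of a good $\go$ cannot hold the same key. So by \eqref{eq:keys}, the $T_i$'s belong to the $A_i$'s by virtue of a single plan $(J',(e_j)_{j\in J'})$. Then $J\sub J'$ and $e_J\sub\go$, and \eqref{eq:plan} gives $\Phi(\go)\supseteq\Phi(e_J)\in B_J$.

Conversely, suppose $z=\Phi(\go)\in B_J$, and choose sets $W_I\sub z$ as in the hypothesis. For each $v\in z$, let $(e_i^v)_{i\in[k]}$ be a sharing of $\go\cap V_v$ for the family $\{I\sub J:v\in W_I\}$. Set $e_i=\cup_{v\in z}e_i^v$ for $i\in J$. For $I\sub J$ we have $\Phi(e_I)\supseteq W_I\in B_I$, so $J$ and the $e_i$'s form a plan $\pi$. Let $T_i$ consist of $e_i$ and the points of $\go$ in the blocks of the keys of $K(\pi,i)$. Then $T_i\in A_i$, and the $T_i$'s are disjoint by \eqref{eq:keys}.
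\end{proof}

Because of key $i$, a good $\go$ never contains two disjoint members of the same $A_i$. So at good $\go$, $X$ is also the number of disjoint occurrences of $\cup A_i$. This accounts for Remark (iv).

\begin{proof}[Proof of Theorem \ref{TLaw}]
Let $r=m+1$ and, for $v\in[r]$,
\[
q_v=\Pr(Y\ge m+v\mid Y\ge m+v-1),
\]
with $q_v=0$ if the condition has probability zero. On the corresponding product cube, set
\[
W_I=\{v\in[r]:v\le|I|-m\},\qquad B_I=\{z:z\supseteq W_I\}.
\]
Since $W_I$ increases with $I$ and is empty unless $I\in\M_k$, this is a Kneser system, and it meets the first hypothesis of Lemma \ref{LAssemble} with $\fF=\{\M_k\}$. The variable $\max\{|I|:z\in B_I\}$ is always at least $m$, and is at least $m+v$ with probability $q_1\cdots q_v=\Pr(Y\ge m+v)$. So it has the law of $Y$. Now apply Lemma \ref{LAssemble} with $\eta=\eps/(2r+1)$ and the tokens of Lemma \ref{LMaj}. The size bounds in the two lemmas give \eqref{eq:size}.
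\end{proof}

\begin{proof}[Proof of Theorem \ref{TConv}]
By \eqref{eq:Kneser}, each family $\{I\sub J:v\in W_I\}$ is intersecting. So Lemma \ref{LAssemble} applies with $\fF=\fF_k$ and the tokens of Lemma \ref{LToken}, and $\eta\to0$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CTwo}]
Suppose $I,I'\notin\Delta_0$ are disjoint and $I\cup I'\in\Delta_1$. By \eqref{eq:BK} we always have
\[
\Pr(I\cup I'\in\D)\le\Pr(I\in\D)\Pr(I'\in\D).
\]
So attainability would give $q\le q^2$, which is false.

If there are no such $I,I'$, take a single coordinate, equal to 1 with probability $q$. Let $B_I$ be the whole space for $I\in\Delta_0$, the event that the coordinate is 1 for $I\in\Delta_1\setminus\Delta_0$, and empty otherwise. This is a Kneser system, with $W_I=\emptyset$ for $I\in\Delta_0$ and $W_I=\{1\}$ for $I\notin\Delta_0$. So Theorem \ref{TConv} applies.
\end{proof}

\bigskip
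The proof of Theorem \ref{TFlow} is independent of what precedes it. We build a cut by exploring from $S$. On meeting an open edge we either move its far end to the source side, or set the edge aside, to be paid for only if its far end turns out to reach $T$.

\begin{proof}[Proof of Theorem \ref{TFlow}]
Let $x=1+\gamma$ and $\beta=(1+\gamma)/(1-\gamma)$. Let $V\supseteq T$ be the random set of vertices from which there is an open path to $T$. An edge \emph{enters} a set $W$ if it can be traversed from outside $W$ into $W$. For a multiset $R$ of vertices, let $R(W)$ be the number of its elements in $W$. For a set $U$ of vertices disjoint from $T$, let
\[
\kappa(U,R)=\min\big\{R(W)+|\{\text{open edges entering }W\}|:W\supseteq T,\ W\cap U=\emptyset\big\}.
\]
We show, by induction on the number of edges, that whenever $\Pr(U\cap V=\emptyset)>0$,
\begin{equation}\label{eq:ind}
\E x^{\kappa(U,R)}\le\Psi(U,R):=\frac{\E\big[x^{R(V)}\mathbf 1_{\{U\cap V=\emptyset\}}\big]}{\Pr(U\cap V=\emptyset)^\beta}.
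\end{equation}
Since $X\le\kappa(S,\emptyset)$ and $\Psi(S,\emptyset)=\Pr(X=0)^{1-\beta}$, this gives \eqref{eq:flow}. The last assertion of the theorem follows by applying Jensen's Inequality and letting $\gamma\to0$.

If no edge can be traversed out of $U$, then always $U\cap V=\emptyset$. Taking $W=V$ gives $\kappa(U,R)\le R(V)$, and \eqref{eq:ind} follows.

Otherwise let $e$ be an edge leading from $U$ to some $z\notin U$, and let $p$ be the probability that it is open. Primes will refer to the graph with $e$ deleted. Let $D=\{U\cap V'=\emptyset\}$, which has positive probability, and set
\[
a=\Pr(z\in V'\mid D),\qquad
b=\frac{\E\big[x^{R(V')}\mathbf 1_{D\cap\{z\in V'\}}\big]}{\E\big[x^{R(V')}\mathbf 1_D\big]}.
\]
We have $U\cap V=\emptyset$ iff $D$ holds and either $e$ is closed or $z\notin V'$, and in that case $V=V'$. So $pa<1$ and
\[
\Psi(U,R)=\frac{1-pb}{(1-pa)^\beta}\,\Psi'(U,R).
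\]
From the definitions we also have
\[
\Psi'(U,R+z)=(1+\gamma b)\Psi'(U,R),\qquad
\Psi'(U\cup\{z\},R)=\frac{1-b}{(1-a)^\beta}\,\Psi'(U,R),
\]
where $R+z$ is $R$ with one more copy of $z$, and the second identity assumes $a<1$.

If $e$ is closed, then $\kappa(U,R)=\kappa'(U,R)$. If $e$ is open, then $\kappa(U,R)=\kappa'(U,R+z)$ and, when $a<1$, also $\kappa(U,R)\le\kappa'(U\cup\{z\},R)$. By induction it is thus enough to show
\begin{equation}\label{eq:two}
1-p+p\min\left\{1+\gamma b,\ \frac{1-b}{(1-a)^\beta}\right\}\le\frac{1-pb}{(1-pa)^\beta},
\end{equation}
with the second entry of the minimum omitted if $a=1$.

If $a=1$, then $b=1$ and \eqref{eq:two} reads $1+p\gamma\le(1-p)^{1-\beta}$. This holds because $\beta-1\ge\gamma$.

If $a<1$, let $A=(1-a)^{-\beta}$, $B=(1-pa)^{-\beta}$ and $\theta=(B+\gamma)/(A+\gamma)\in(0,1]$. The minimum in \eqref{eq:two} is at most
\[
(1-\theta)(1+\gamma b)+\theta(1-b)A=1+\theta(A-1)-bB.
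\]
So \eqref{eq:two} follows from $p\theta(A-1)\le B-1$. This is the inequality $p\,g(a)\le g(pa)$ for
\[
g(u)=\frac{1-(1-u)^\beta}{1+\gamma(1-u)^\beta}.
\]
Since $g(0)=0$, it suffices that $g$ be concave on $[0,1]$. With $y=1-u$,
\[
g'(u)=\frac{(1+\gamma)\beta y^{\beta-1}}{(1+\gamma y^\beta)^2}.
\]
The derivative of this expression with respect to $y$ has the sign of
\[
\beta-1-\gamma(\beta+1)y^\beta=(\beta-1)(1-y^\beta)\ge0.
\]
So $g'$ is nonincreasing in $u$, as required.
\end{proof}

\end{document}
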